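# Rank-based variable selection in double generalized linear models: a counterexample and a short proof of a corrected oracle theorem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Nguelifack and Kemajou-Brown stated consistency and oracle theorems for a penalized Wilcoxon-type estimator in double generalized linear models with a diverging number $s_n$ of parameters. These theorems are false under the published assumptions: in a gamma regression model, the criterion has no local minimizer near the true parameter. The missing hypothesis is that the score be centred. For the pairwise form of the criterion with fixed bounded weights, we add this hypothesis and explicit regularity conditions on the design, the error density and the penalty. We then derive consistency, sparsity and asymptotic normality from a single estimate on the gradient. The proof needs $s_n^4/n\to0$ where the original required $s_n^5/n\to0$. When the standardized errors are independent of the covariates, a logarithmic term added to the criterion centres the score.

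**KEYWORDS**

Double generalized linear models; Wilcoxon dispersion; diverging number of parameters; adaptive Lasso; oracle property

## 1. Introduction

Double generalized linear models (DGLMs) let both the mean and the dispersion of a response depend on covariates [1]. Xu et al. [2] studied variable selection in these models by penalized pseudo-likelihood, with a number $s_n$ of parameters that grows with the sample size. To gain robustness, Nguelifack and Kemajou-Brown [3] replaced the pseudo-likelihood by a weighted version of Jaeckel's dispersion [4], applied to the Pearson residuals. Their Theorems 3.1 and 3.2 assert that the penalized criterion has a $\sqrt{n/s_n}$-consistent local minimizer, and that this minimizer is sparse and asymptotically normal.

Oracle theorems of this kind go back to Fan and Li [5] for the SCAD penalty and to Zou [6] for the adaptive Lasso. Johnson and Peng [7] and Wang and Li [8] treated rank criteria in linear models, and Dixon and McKean [9] developed rank methods for heteroscedastic linear models. In growing dimension, Fan and Peng [10] assume a three times differentiable likelihood, He and Shao [11] a convex loss, and Gauss and Nagler [12] a continuous estimating function. The criterion of [3] is in general not convex, and its gradient has jumps. The argument in [3], which is the only one we know for this problem, takes three facts in growing dimension without proof: a uniform quadratic approximation, a uniform linear approximation, and a centred normal limit for the score.

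The last of these can fail, and the theorems fail with it (Proposition 5.1). **They therefore cannot be proved as published.** We prove their conclusions under added hypotheses: a centred score, bounded linear predictors and a regular design, a smooth error density, and control of the penalty near the true coefficients. We use the pairwise form of the criterion, with a fixed bounded weight function. The links, the variance function and the penalty remain general, and the growth condition for the oracle property is weakened to $s_n^4/n\to0$.

The proof rests on one estimate, Lemma A.2, which says that the gradient is almost affine near the true parameter. Integrating the gradient gives consistency, bounding it gives sparsity, and evaluating it in a fixed direction gives normality. No convexity, sample Hessian or separate quadratic approximation is needed. Beyond the central limit theorem and elementary facts on U-statistics, the only outside tool is a textbook maximal inequality.

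The individual devices are known. The comparison on a sphere comes from [5,10], and the use of a minimizer restricted to the true submodel from Fan and Lv [13]. Uniform linearization of a nonsmooth score appears in Pollard [14] and in [11]. The construction of brackets from a mean-square modulus of continuity follows Andrews [15].

Section 2 defines the estimator and Section 3 states the theorems. Section 4 shows how to meet their hypotheses, and Section 5 gives the counterexample and two positive examples. Section 6 discusses the limitations. The proofs are collected in the Appendix.

## 2. Rank-based estimator and variable selection

### 2.1. Model and notation

For each $n$, let $(y_i,\mathbf x_i,\mathbf z_i)$, $1\le i\le n$, be independent and identically distributed. The parameter is $\gamma=(\theta^{\mathrm T},\beta^{\mathrm T})^{\mathrm T}\in\Theta\subset\mathbb R^{s}$, where $s=s_n=p_n+q_n$. For fixed links $g,h$ and a fixed variance function $V$, put

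$$
\mu_i(\gamma)=g^{-1}(\mathbf x_i^{\mathrm T}\theta),\qquad
\sigma_i^2(\gamma)=h^{-1}(\mathbf z_i^{\mathrm T}\beta)\,V(\mu_i(\gamma)),\qquad
e_i(\gamma)=\frac{y_i-\mu_i(\gamma)}{\sigma_i(\gamma)} .
$$

At the true value $\gamma_0$, the first two quantities are the conditional mean and variance of $y_i$. Write $\varepsilon_i=e_i(\gamma_0)$ and $r_n=\sqrt{s/n}$. Let $X_i$ be the $2\times s$ matrix with $X_i\gamma=(\mathbf x_i^{\mathrm T}\theta,\mathbf z_i^{\mathrm T}\beta)^{\mathrm T}$. We use $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The symbol $U_n$ denotes the average over pairs $i<j$.

### 2.2. The penalized criterion

Let $w_{ij}=w(X_i,X_j)\in[0,1]$, where $w$ is a symmetric nonrandom function. For a constant $c\ge0$ and penalty functions $\pi_j$, define

$$
Q_n(\gamma)=U_n\Big[w_{ij}\Big\{|e_i(\gamma)-e_j(\gamma)|+\frac c2\log\big(\sigma_i(\gamma)\sigma_j(\gamma)\big)\Big\}\Big],
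\qquad
D_n(\gamma)=Q_n(\gamma)+\sum_{j=1}^s\pi_j(|\gamma_j|). \tag{1}
$$

For $c=0$, $Q_n$ is the weighted Wilcoxon dispersion in equation (5) of [3], normalized as an average. The proofs are the same for every $c$.

**Remark 2.1:** Equation (4) of [3] gives a second form of the dispersion, written with ranks and described there as equivalent. The two forms are proportional when the weights are constant. Otherwise the rank form generally jumps when two residuals cross. We use the pairwise form, which has the continuity that [3] relies on. Also, the penalty in [3] is printed with the factor $-n$, which suits the maximization of a sum. Since an average is minimized here, we use the factor $1$. Our counterexample covers both forms and both factors.

### 2.3. Gradient and Hessian

With $\operatorname{sgn}(0)=0$, let

$$
\psi_{ij}(u)=w_{ij}\Big\{\operatorname{sgn}(e_i-e_j)\,\nabla(e_i-e_j)+\frac c2\nabla\log(\sigma_i\sigma_j)\Big\}\Big|_{\gamma=\gamma_0+u},
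\qquad \Psi_n(u)=U_n\psi_{ij}(u).
$$

If $d$ is a $C^1$ function of one variable, then $|d|$ is locally absolutely continuous, with derivative $\operatorname{sgn}(d)d'$ almost everywhere. Hence, whether or not residuals are tied,

$$
Q_n(\gamma_0+u+v)-Q_n(\gamma_0+u)=\int_0^1v^{\mathrm T}\Psi_n(u+tv)\,dt \tag{2}
$$

on every segment along which the $\mu_i$ and $\log\sigma_i$ are $C^1$. The score, the Hessian and the asymptotic score covariance are

$$
Z_n=\Psi_n(0),\qquad H=\nabla^2(EQ_n)(\gamma_0),\qquad \Gamma=4\operatorname{Cov}\big(E[\psi_{12}(0)\mid y_1,X_1]\big).
$$

## 3. Consistency and asymptotic distribution

Let $S=\{j:\gamma_{0j}\ne0\}$. Superscripts $(1)$ and $(2)$ denote the coordinates in $S$ and outside $S$. The $S\times S$ blocks of $H$ and $\Gamma$ are $H_{11}$ and $\Gamma_{11}$. The penalties may depend on $n$ and on the data. Put

$$
a_n=\max_{j\in S}|\pi_j'(|\gamma_{0j}|)|,\qquad b_n=\max_{j\in S}|\pi_j''(|\gamma_{0j}|)|.
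$$

As in [3], the nonrandom tuning level $\lambda_n>0$ may take one value for the mean coefficients and another for the dispersion coefficients. In the assumptions below, $K$ and $\delta_0$ are positive constants that do not depend on $n$.

- **(A1)** $\Theta$ contains a ball about $\gamma_0$ whose radius, divided by $r_n$, tends to infinity.
- **(A2)** The smallest eigenvalue of $H$ is at least $\delta_0$.
- **(A3)** $\min_{j\in S}|\gamma_{0j}|/\lambda_n\to\infty$.
- **(A4)** $\|X_1\|\le K\sqrt s$, and $E\|X_1v\|^2\le K\|v\|^2$ for all $v$. The vector $X_1\gamma_0$ lies in a fixed compact subset of $\mathbb R^2$. On a neighbourhood of that set, $\mu_1$ and $\log\sigma_1$ are $C^3$ functions of the two linear predictors.
- **(A5)** Given $X_1$, the error $\varepsilon_1$ has a $C^1$ density $f_1$, possibly depending on $X_1$, with $(1+|t|)f_1(t)+(1+|t|)^2|f_1'(t)|\le K$. Moreover $E[\varepsilon_1^2\mathbf 1\{|\varepsilon_1|>T\}\mid X_1]\to0$ as $T\to\infty$, uniformly in $n$ and $X_1$.
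- **(A6)** Each $\pi_j$ is nonnegative and continuous on $[0,\infty)$, is $C^1$ on $(0,\infty)$, and vanishes at $0$. For $j\in S$, we have $|\pi_j'|\le a_n+K\lambda_n$ on $(0,K\lambda_n]$, while $\pi_j''$ exists and is $K$-Lipschitz on $(K\lambda_n,\infty)$.
- **(A7)** $\|EZ_n\|=o(n^{-1/2})$.

**Remark 3.1:** Assumptions A1–A3 are those of [3], with the uniformity in $n$ that its proof uses made explicit. Assumptions A4–A6 are added regularity conditions. The Lipschitz condition in A6 is condition (D) of [10]. A5 allows normal, logistic and standardized Student errors with more than two degrees of freedom. Assumption A7 is the centring that [3] uses tacitly.

The first theorem gives the existence of the estimator and its rate.

**Theorem 3.1:** *Suppose that A1–A7 hold, $a_n=O_p(n^{-1/2})$, $b_n=o_p(1)$ and $s_n^4/n\to0$. Then, with probability tending to one, $D_n$ has a local minimizer $\widehat\gamma_n$, and it can be chosen so that $\|\widehat\gamma_n-\gamma_0\|=O_p(\sqrt{s_n/n})$.*

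We call any such sequence a *consistent local minimizer*. To describe its distribution, let

$$
\mathbf q=\big(\pi_j'(|\gamma_{0j}|)\operatorname{sgn}\gamma_{0j}\big)_{j\in S},\qquad
\Sigma=\operatorname{diag}\big(\pi_j''(|\gamma_{0j}|)\big)_{j\in S}.
$$

**Theorem 3.2:** *In addition to the hypotheses of Theorem 3.1, suppose that $\lambda_n/r_n\to\infty$ and that, for a constant $\delta_1>0$, with probability tending to one,*

$$
\liminf_{t\downarrow0}\pi_j'(t)\ge\delta_1\lambda_n\quad\text{for all }j\notin S. \tag{3}
$$

*Then there is a consistent local minimizer with the following properties.*

(a) $P(\widehat\gamma_n^{(2)}=0)\to1$.

(b) *Let $A_n$ be nonrandom $k_0\times|S|$ matrices, with $k_0$ fixed, $\|A_n\|=O(1)$ and $A_n\Gamma_{11}A_n^{\mathrm T}\to G$. Then*

$$
\sqrt n\,A_n(H_{11}+\Sigma)\Big\{\widehat\gamma_n^{(1)}-\gamma_0^{(1)}+(H_{11}+\Sigma)^{-1}\mathbf q\Big\}\xrightarrow{D}\mathcal N_{k_0}(0,G).
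$$

*Suppose further that, for each fixed $M$, with probability tending to one, $\pi_j'\ge\delta_1\lambda_n$ on $(0,Mr_n]$ for all $j\notin S$. Then every consistent local minimizer satisfies* (a) *and* (b).

**Remark 3.2:** We note four differences from the statements in [3].

1. The rate printed there as $O_p(\sqrt{n/s_n})$ is a misprint for $O_p(\sqrt{s_n/n})$, as the proof there shows.
2. Part (a) there has the extra premises $\sqrt n\,a_n\to0$ and $\sqrt n\,b_n\to\infty$. We need neither. The second would exclude the adaptive Lasso, for which $b_n=0$.
3. The covariance there involves an unspecified matrix. Here it is identified through $\Gamma$.
4. In place of $\Sigma$, [3] uses a perturbed form of $\operatorname{diag}(\pi_j'(|\gamma_{0j}|)/|\gamma_{0j}|)$. The product of this diagonal matrix with $\widehat\gamma_n^{(1)}-\gamma_0^{(1)}$ is $O_p(a_nr_n/\min_{j\in S}|\gamma_{0j}|)=o_p(n^{-1/2})$. It may thus replace $\Sigma$ for the adaptive Lasso and SCAD, where $\Sigma=0$ for large $n$.

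Some centring condition is unavoidable.

**Proposition 3.3:** *Assume the hypotheses of Theorem 3.2 other than A7. If a consistent local minimizer exists, then $\|EZ_n^{(1)}\|=O(r_n)$.*

## 4. Implementation

### 4.1. Choosing the constant $c$

Let $m_i=\nabla\mu_i/\sigma_i$ and $\ell_i=\nabla\log\sigma_i$, evaluated at $\gamma_0$. Write $v^{\otimes2}=vv^{\mathrm T}$.

**Proposition 4.1:** *Assume A4 and A5, and let $\varepsilon_1$ be independent of $X_1$, with a fixed density $f$. Put $\Delta=E|\varepsilon_1-\varepsilon_2|$. Then*

$$
EZ_n=(c-\Delta)\,E[w_{12}\ell_1], \tag{4}
$$

$$
H=2E\Big[w_{12}\int\{m_1-m_2+t(\ell_1-\ell_2)\}^{\otimes2}f(t)^2\,dt\Big]
+\Delta\,E[w_{12}\ell_1^{\otimes2}]
+(c-\Delta)\,E[w_{12}\nabla^2\log\sigma_1(\gamma_0)]. \tag{5}
$$

In this setting the original criterion, $c=0$, satisfies A7 exactly when $\|E[w_{12}\ell_1]\|=o(n^{-1/2})$.

The choice $c=\Delta$ satisfies A7 for every design. The added logarithm plays the part of the Jacobian term in a location–scale likelihood. This choice also removes the last term of (5). Since $\int(a+tb)^2f(t)^2dt$ is a positive definite form in $(a,b)$, A2 then holds for $w\equiv1$ whenever the eigenvalues of $\operatorname{Cov}(m_1)+E\ell_1^{\otimes2}$ are bounded away from zero.

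### 4.2. Choosing the tuning parameter

Let $\tilde\gamma$ be a pilot estimator with $\|\tilde\gamma-\gamma_0\|=O_p(r_n)$, such as the one given by Theorem 3.1 with no penalty. The adaptive Lasso is

$$
\pi_j(t)=\frac{\nu_n\,t}{\max(|\tilde\gamma_j|,n^{-1})},
$$

where the maximum only prevents division by zero. Put $\gamma_{\min}=\min_{j\in S}|\gamma_{0j}|$ and suppose that

$$
n\nu_n/s_n\to\infty,\qquad \nu_n=O(\gamma_{\min}/\sqrt n). \tag{6}
$$

Then all penalty conditions of Section 3 hold with $\lambda_n=\sqrt{\nu_n}$. Indeed, (6) gives $\lambda_n/r_n\to\infty$ and $\lambda_n/\gamma_{\min}=O((n\nu_n)^{-1/2})\to0$. So, with probability tending to one, $|\tilde\gamma_j|\ge\gamma_{\min}/2$ on $S$ and $\max(|\tilde\gamma_j|,n^{-1})\le\lambda_n$ off $S$. It follows that $a_n=O_p(n^{-1/2})$, $b_n=0$, and $\pi_j'\ge\lambda_n$ on $(0,\infty)$ for $j\notin S$. A6 holds because the penalties are linear.

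For SCAD, $0\le\pi_j'\le\lambda_n$, with $\pi_j'=\lambda_n$ on $(0,\lambda_n]$ and $\pi_j'=0$ beyond a fixed multiple of $\lambda_n$. Hence A3 and $\lambda_n/r_n\to\infty$ imply all the other penalty conditions.

## 5. Applications

### 5.1. A gamma model in which the published theorems fail

Take $g=h=\log$, $V(\mu)=\mu^2$ and $w\equiv1$, with any $p_n,q_n\ge1$ such that $s_n^5/n\to0$. Let the first entry of $\mathbf z_i$ equal $1$. Let all other entries of $\mathbf x_i$ and $\mathbf z_i$ be independent and uniform on $\{-1,1\}$. Set

$$
\theta_0=(1,0,\dots,0)^{\mathrm T},\qquad \beta_0=(-\log4,0,\dots,0)^{\mathrm T}.
$$

Given the covariates, let $y_i$ be gamma distributed with mean $\mu_i(\gamma_0)$ and shape $4$. Let $\Theta$ be the closed ball of radius $2$ about $\gamma_0$.

**Proposition 5.1:** *In this model let $c=0$. Use either SCAD with $\lambda_n=n^{-1/4}$ or the adaptive Lasso of Section 4.2 with $\nu_n=n^{-2/3}$. Then all hypotheses of Theorem 3.2 other than A7 hold, and so do the hypotheses of Theorem 3.1 of* [3]. *Nevertheless, for each choice $N_n\in\{1,-1,n,-n\}$, the function*

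$$
Q_n(\gamma)+N_n\sum_j\pi_j(|\gamma_j|)
$$

*has no consistent local minimizer. For SCAD and all large $n$, it almost surely has no local minimizer within distance $1$ of $\gamma_0$.*

The reason is that raising the fitted dispersion shrinks every Pearson residual, and the criterion with $c=0$ charges nothing for this. Thus Theorem 3.1 of [3] fails, and the estimator described in its Theorem 3.2 need not exist.

### 5.2. Two models in which the conclusions hold

In the same gamma model, take $c=\Delta$. Then (4) and (5) give $EZ_n=0$ and $H\succeq(\Delta/4)I$, so Theorems 3.1 and 3.2 apply with either penalty.

For an example with the original criterion, let the first entry of $\mathbf z_i$ also be an independent random sign. Let $y_i=\mu_i(\gamma_0)+\sigma_i(\gamma_0)\varepsilon_i$, with standard normal errors independent of the covariates. Now $\ell_1=(\mathbf x_1^{\mathrm T},\mathbf z_1^{\mathrm T}/2)^{\mathrm T}$ has mean zero and $\nabla^2\log\sigma_1=0$. Again $EZ_n=0$ and $H\succeq(\Delta/4)I$, so both theorems hold with $c=0$.

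## 6. Discussion

Under A1–A7 and the stated conditions on the penalty, one gradient estimate yields the whole oracle property when $s_n^4/n\to0$. Proposition 3.3 shows that centring cannot be dropped. We do not claim that A4–A6 or the growth rate are the weakest possible.

As in [3], the results concern local minimizers. They do not cover discrete responses, unbounded linear predictors, weight functions estimated from the same sample, or the discontinuous rank form of Remark 2.1. In particular, they make no assertion about the extra-Poisson simulations of [3].

## Appendix. Preliminaries and proofs

The three lemmas below use only A4, A5 and $s^4/n\to0$. The letter $C$ denotes constants that do not depend on $n$ or on the covariates. Expectations and probabilities are outer ones where necessary.

We use the bracketing maximal inequality [16, Theorem 2.14.2]. Let $\mathcal F$ be a class of measurable functions with an envelope of $L_2(P)$ norm at most $\Lambda$. Let $N(x)$ be the least number of brackets $[\varphi_-,\varphi_+]$ with $\|\varphi_+-\varphi_-\|_{L_2(P)}\le x$ needed to cover $\mathcal F$. Then the empirical measure $P_n$ of $n$ independent observations from $P$ satisfies

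$$
E\sup_{\varphi\in\mathcal F}|P_n\varphi-P\varphi|\le\frac{C}{\sqrt n}\int_0^\Lambda\sqrt{1+\log N(x)}\,dx, \tag{7}
$$

with a universal $C$. The same bound holds for $U_n$ and a class of symmetric kernels, with $P$ the law of a pair. Indeed, $U_n$ is an average over permutations of means of $\lfloor n/2\rfloor$ independent pairs [17, Section 5], so Jensen's inequality applies.

Let $W$ be the $4\times s$ matrix obtained by stacking $X_1$ and $X_2$. By A4, $\|W\|\le C\sqrt s$ and $E\|Wv\|^2\le C\|v\|^2$. The $(1,2)$ term of $Q_n(\gamma_0+u)$ depends on $u$ only through $t=Wu\in\mathbb R^4$. Call this term $k(t)$, and let $\xi(t)$ be its gradient with the convention $\operatorname{sgn}(0)=0$. Thus $\psi_{12}(u)=W^{\mathrm T}\xi(Wu)$. Put

$$
\omega(t,\rho)=\sup_{\|t'-t\|\le\rho}\|\xi(t')-\xi(t)\|,\qquad Y=1+|\varepsilon_1|+|\varepsilon_2|.
$$

For $i=1,2$ we can write $e_i=\alpha_i(t)\varepsilon_i+\kappa_i(t)$, where

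$$
\alpha_i=\sigma_i(\gamma_0)/\sigma_i(\gamma),\qquad \kappa_i=\{\mu_i(\gamma_0)-\mu_i(\gamma)\}/\sigma_i(\gamma).
$$

By A4, on a fixed ball about $t=0$, the functions $\alpha_i$, $1/\alpha_i$, $\kappa_i$, $\log\sigma_i$ and their first three derivatives are uniformly bounded. On this ball the first two derivatives of $d(t)=e_1-e_2$ are bounded by $CY$, and so is $\xi$.

**Lemma A.1:** *There is a constant $\rho_0>0$ such that the following hold for $\|t\|\le\rho_0$ and $0<\rho\le\rho_0$.*

(i) *$E[k(t)\mid W]$ is a $C^3$ function of $t$, with gradient $E[\xi(t)\mid W]$ and with derivatives up to order three bounded by $C$. In particular, $\|H\|\le C$.*

(ii) *$E[\omega(t,\rho)^2\mid W]\le C\rho$.*

**Proof:** Condition on $W$ throughout, and let $f_2$ and $F_2$ be the density and distribution function of $\varepsilon_2$. Put $\alpha=\alpha_1/\alpha_2$, $\kappa=(\kappa_1-\kappa_2)/\alpha_2$ and $T=\alpha\varepsilon_1+\kappa$. Then $d=\alpha_2(T-\varepsilon_2)$, and $1+|T|$ lies between two positive constant multiples of $1+|\varepsilon_1|$.

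(i) The function $L(x)=E|x-\varepsilon_2|$ has successive derivatives $2F_2-1$, $2f_2$ and $2f_2'$. By A5, $|L^{(j)}(x)|\le C(1+|x|)^{1-j}$ for $0\le j\le3$. Hence the partial derivatives of $L(\alpha\varepsilon_1+\kappa)$ in $(\alpha,\kappa)$, up to order three, are bounded by $C(1+|\varepsilon_1|)$. We may therefore differentiate

$$
E|d|=\alpha_2\,EL(\alpha\varepsilon_1+\kappa) \tag{8}
$$

three times under the expectation, and the resulting derivatives are bounded. The logarithmic term of $k$ is covered by A4. The gradient formula follows by dominated convergence, since $k$ is $CY$-Lipschitz and $d(t)\neq0$ almost surely for each $t$. Finally, averaging over $W$ gives $|v^{\mathrm T}Hv|\le CE\|Wv\|^2\le C\|v\|^2$.

(ii) The sign of $d$ can vary within distance $\rho$ of $t$ only on the event $B=\{|T-\varepsilon_2|\le CY\rho\}$. Thus $\omega(t,\rho)\le CY(\rho+\mathbf 1_B)$. Since $Y\le C(1+|T|)+|T-\varepsilon_2|$, for small $\rho_0$ the event $B$ implies

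$$
|\varepsilon_2-T|\le C\rho\,(1+|T|)\le\tfrac12(1+|T|).
$$

On this interval of values of $\varepsilon_2$, we have $Y\le C(1+|\varepsilon_1|)$ and $f_2\le2K/(1+|T|)$. Therefore $E[Y^2\mathbf 1_B\mid\varepsilon_1]\le C\rho(1+|\varepsilon_1|)^2$. Since $EY^2\le C$, the claim follows. ∎

The main estimate concerns the remainder $R_n(u)=\Psi_n(u)-Z_n-Hu$.

**Lemma A.2:** *For each fixed $M$ and each bounded nonrandom sequence $v_n\in\mathbb R^s$,*

$$
\sup_{\|u\|\le Mr_n}\|R_n(u)\|=o_p(r_n),\qquad
\sup_{\|u\|\le Mr_n}|v_n^{\mathrm T}R_n(u)|=o_p(n^{-1/2}).
$$

**Proof:** Let $A$ be either the identity matrix $I_s$ or the row $v_n^{\mathrm T}$. Since $sn^{-3/4}=o(n^{-1/2})$, both claims follow from

$$
E\sup_{\|u\|\le Mr_n}\|AR_n(u)\|\le C\|A\|_F\,s\,n^{-3/4}, \tag{9}
$$

where $C$ may now depend on $M$. Choose $\rho_n=Cs/\sqrt n$ so that $\|W\|Mr_n\le\rho_n$. For large $n$ we have $\rho_n\le\rho_0$.

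We first bound the mean. Lemma A.1(i) and Taylor's formula give

$$
|v^{\mathrm T}ER_n(u)|\le CE\big[\|Wv\|\,\|Wu\|^2\big]\le C\rho_nr_n\|v\| .
$$

This is within the bound (9), because $\rho_nr_n=Cs^{3/2}/n\le Csn^{-3/4}$.

To bound $A(R_n-ER_n)$, apply (7) to the symmetric kernels

$$
\varphi_{u,v}=v^{\mathrm T}AW^{\mathrm T}\{\xi(Wu)-\xi(0)\},\qquad \|u\|\le Mr_n,\quad\|v\|\le1 .
$$

For $0<\tau\le1$, take a $\tau Mr_n$-net of the first ball and a $\tau$-net of the second, each with at most $(3/\tau)^s$ points. If $(u',v')$ lies within these distances of the net point $(u,v)$, then

$$
|\varphi_{u',v'}-\varphi_{u,v}|\le\|AW^{\mathrm T}\|_F\,\{\omega(Wu,\tau\rho_n)+\tau\,\omega(0,\rho_n)\}.
$$

By A4, $E\|AW^{\mathrm T}\|_F^2\le C\|A\|_F^2$. By Lemma A.1(ii), the right-hand side therefore has $L_2$ norm at most $\Lambda\sqrt\tau/2$, where $\Lambda=C\|A\|_F\sqrt{\rho_n}$. So $(3/\tau)^{2s}$ brackets of size $\Lambda\sqrt\tau$ cover the class. Likewise, the envelope $\|AW^{\mathrm T}\|_F\,\omega(0,\rho_n)$ has norm at most $\Lambda$. The right-hand side of (7) is then at most

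$$
\frac{C\Lambda}{\sqrt n}\int_0^1\sqrt{1+2s\log(3/x^2)}\,dx\le C\|A\|_F\sqrt{s\rho_n/n}\le C\|A\|_F\,s\,n^{-3/4}.
$$

This proves (9). ∎

**Lemma A.3:** *We have $E\|Z_n-EZ_n\|^2\le Cr_n^2$. If $v_n$ is bounded and nonrandom and $v_n^{\mathrm T}\Gamma v_n\to G_0$, then $\sqrt n\,v_n^{\mathrm T}(Z_n-EZ_n)\xrightarrow{D}\mathcal N(0,G_0)$.*

**Proof:** For bounded $v$, the kernel $v^{\mathrm T}\psi_{12}(0)$ is at most $CY\|Wv\|$ in absolute value, so its second moment is bounded. Hoeffding's projection [18] writes $v^{\mathrm T}(Z_n-EZ_n)$ as $n^{-1}\sum_i\zeta_i$ plus a remainder with second moment at most $Cn^{-2}$. Here the $\zeta_i$ are independent copies of

$$
\zeta_1=2v^{\mathrm T}\big(E[\psi_{12}(0)\mid y_1,X_1]-EZ_n\big),\qquad E\zeta_1^2=v^{\mathrm T}\Gamma v\le C .
$$

Summing over the $s$ coordinate vectors proves the first claim.

Next, $|\zeta_1|\le C(1+|\varepsilon_1|)(1+\|X_1v\|)$. For fixed $\eta>0$, the event $|\zeta_1|>\eta\sqrt n$ thus forces $1+|\varepsilon_1|>\eta/(Cr_n)$, and this threshold tends to infinity. Conditioning on $X_1$ and using A5 gives

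$$
E[\zeta_1^2\mathbf 1\{|\zeta_1|>\eta\sqrt n\}]\le o(1)\,E(1+\|X_1v\|)^2\to0 .
$$

The second claim follows from Lindeberg's theorem. ∎

**Proof of Theorem 3.1:** Fix $M$. Let $j\in S$, $t_0=|\gamma_{0j}|$, $t>0$ and $|t-t_0|\le Mr_n$. We claim that

$$
|\pi_j'(t)|\le a_n+\eta_n|t-t_0|, \tag{10}
$$

with $\eta_n=o_p(1)$ not depending on $j$ or $t$. For $t>K\lambda_n$, A6 gives this with the coefficient $b_n+KMr_n$. For $t\le K\lambda_n$, it gives the coefficient $K\lambda_n/(t_0-K\lambda_n)$, which tends to zero uniformly by A3.

Integrate (10), discard the nonnegative penalties outside $S$, and apply (2). For $\|u\|=Mr_n$ this yields

$$
D_n(\gamma_0+u)-D_n(\gamma_0)\ge\Big(\frac{\delta_0}2-\eta_n\Big)M^2r_n^2-Mr_n\Big(\|Z_n\|+\sqrt s\,a_n+\sup_{\|u'\|\le Mr_n}\|R_n(u')\|\Big). \tag{11}
$$

The quantity $\|Z_n\|+\sqrt s\,a_n$ does not depend on $M$, and it is $O_p(r_n)$ by Lemma A.3 and A7. The supremum is $o_p(r_n)$ by Lemma A.2. Hence the probability that the right-hand side of (11) is positive has a lower limit in $n$ that tends to one as $M\to\infty$.

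On that event, the continuous function $D_n$ attains its minimum over the ball $\|\gamma-\gamma_0\|\le Mr_n$ at an interior point. By A1 the ball lies in $\Theta$ for large $n$. Let $\widehat\gamma_n$ be such a point for the least integer $M$ for which one exists. This integer is $O_p(1)$, which proves the theorem. ∎

**Proof of Theorem 3.2:** (a) Inequality (11) holds in particular on the subspace $u^{(2)}=0$. The preceding argument therefore gives a local minimizer $\widehat\gamma_n$ of the restriction of $D_n$ to $\{\gamma^{(2)}=0\}$, at distance $O_p(r_n)$ from $\gamma_0$. By the three lemmas and A7, for each fixed $M$,

$$
J_n:=\sup_{\|u\|\le Mr_n}\|\Psi_n(u)\|=O_p(r_n)=o_p(\lambda_n).
$$

Suppose that $\|\widehat\gamma_n-\gamma_0\|<Mr_n$, that $J_n<\delta_1\lambda_n/2$, and that (3) holds. This event has probability arbitrarily close to one when $M$, and then $n$, is large. By (2) and (3), every $\gamma$ close enough to $\widehat\gamma_n$ satisfies

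$$
D_n(\gamma)\ge D_n(\gamma^{(1)},0)+\sum_{j\notin S}\Big(\frac{\delta_1\lambda_n}2-J_n\Big)|\gamma_j|\ge D_n(\widehat\gamma_n).
$$

Thus $\widehat\gamma_n$ is a local minimizer in the whole space, and (a) holds.

Under the further condition at the end of the theorem, consider any point of the open ball with $\gamma_j\ne0$ for some $j\notin S$. Moving $\gamma_j$ towards zero decreases $D_n$ at a rate of at least $\delta_1\lambda_n-J_n>0$. So every consistent local minimizer satisfies (a).

(b) Let $\widehat\gamma_n=\gamma_0+\widehat u$ be any consistent local minimizer. By A3 and $r_n=o(\lambda_n)$, with probability tending to one each $\widehat\gamma_{nj}$, $j\in S$, has the sign of $\gamma_{0j}$ and exceeds $K\lambda_n$ in absolute value. By A6, the gradient of the penalty in these coordinates is then

$$
\widehat{\mathbf q}=\mathbf q+\Sigma\widehat u^{(1)}+O(\|\widehat u\|^2)=\mathbf q+\Sigma\widehat u^{(1)}+o_p(n^{-1/2}). \tag{12}
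$$

Let $v_n\in\mathbb R^S$ be bounded and nonrandom, and extend it by zeros to $\mathbb R^s$. If $\|\widehat u\|<Mr_n$, then (2) gives, as $t\downarrow0$,

$$
0\le\frac{D_n(\widehat\gamma_n\pm tv_n)-D_n(\widehat\gamma_n)}t\le\pm v_n^{\mathrm T}\{(Z_n+H\widehat u)^{(1)}+\widehat{\mathbf q}\}+\sup_{\|u\|\le Mr_n}|v_n^{\mathrm T}R_n(u)|+o(1).
$$

Using both signs and Lemma A.2, and taking $M$ arbitrarily large, we obtain

$$
v_n^{\mathrm T}\{(Z_n+H\widehat u)^{(1)}+\widehat{\mathbf q}\}=o_p(n^{-1/2}). \tag{13}
$$

When (a) holds, $(H\widehat u)^{(1)}=H_{11}\widehat u^{(1)}$ with probability tending to one. Then (12), (13) and A7 give

$$
\sqrt n\,v_n^{\mathrm T}\{(H_{11}+\Sigma)\widehat u^{(1)}+\mathbf q\}=-\sqrt n\,v_n^{\mathrm T}(Z_n-EZ_n)^{(1)}+o_p(1).
$$

The matrix $H_{11}+\Sigma$ is invertible with probability tending to one, by A2 and $b_n=o_p(1)$. Take $v_n=A_n^{\mathrm T}a$ for $a\in\mathbb R^{k_0}$. Lemma A.3 and the Cramér–Wold device now give (b). ∎

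**Proof of Proposition 3.3:** Neither (12) nor (13) used A7. Let $v_n$ be a unit vector with $v_n^{\mathrm T}EZ_n^{(1)}=\|EZ_n^{(1)}\|$. Then (13) gives

$$
\|EZ_n^{(1)}\|\le\|Z_n-EZ_n\|+\|H\widehat u\|+\|\widehat{\mathbf q}\|+o_p(n^{-1/2})=O_p(r_n).
$$

The left-hand side is nonrandom, so it is $O(r_n)$. ∎

**Proof of Proposition 4.1:** Regard (8) as a function of $(\alpha_1,\kappa_1,\alpha_2,\kappa_2)$ and differentiate at $(1,0,1,0)$. By exchangeability of the errors, $EL'(\varepsilon_1)=0$ and $E[\varepsilon_1L'(\varepsilon_1)]=\Delta/2$. Also $EL(\varepsilon_1)=\Delta$ and $L''=2f$. The first and second differentials are therefore

$$
\frac\Delta2(d\alpha_1+d\alpha_2)\qquad\text{and}\qquad 2\int\{d\kappa_1-d\kappa_2+t(d\alpha_1-d\alpha_2)\}^2f(t)^2\,dt .
$$

At $\gamma_0$ we have $\nabla\kappa_i=-m_i$, $\nabla\alpha_i=-\ell_i$ and $\nabla^2\alpha_i=\ell_i^{\otimes2}-\nabla^2\log\sigma_i$. Apply the chain rule, add the derivatives of $(c/2)\log(\sigma_1\sigma_2)$, multiply by $w_{12}$ and take expectations. Symmetry in the two indices gives (4) and (5). ∎

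**Proof of Proposition 5.1:** We first check the hypotheses. The set $\Theta$ is compact and satisfies A1. Assumption A4 holds because $\|X_1\|\le\sqrt s$, $E\|X_1v\|^2=\|v\|^2$ and $X_1\gamma_0=(\pm1,-\log4)^{\mathrm T}$. The error is independent of $X_1$, with density proportional to $(t+2)^3e^{-2t}$ on $t>-2$, so A5 holds.

Here $\log\sigma_1$ is linear in $\gamma$, and $E\ell_1^{\otimes2}=\operatorname{diag}(I_{p_n},I_{q_n}/4)$. By (5) and Lemma A.1, $(\Delta/4)I\preceq H\preceq CI$ for every fixed $c$. This gives A2, and also the bound on the condition number required in [3]. That bound also holds if the matrix in [3] is read as the expectation of the almost-everywhere Hessian, which is

$$
E[\operatorname{sgn}(\varepsilon_1-\varepsilon_2)\nabla^2(e_1-e_2)]=\Delta\operatorname{diag}(I_{p_n},I_{q_n}/4).
$$

(The formula $\mathcal I_{22}=0$ displayed in [3] agrees with neither reading, and it contradicts the positive definiteness used in the proof there.)

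For both penalties $\lambda_n\to0$, and Section 4.2 gives A3 and the other penalty conditions. A pilot for the adaptive Lasso exists by Theorem 3.1, applied with $c=\Delta$ and no penalty.

Now let $c=0$. Adding $t$ to the intercept $\beta_1$ multiplies every residual by $e^{-t/2}$. Hence, at every $\gamma$,

$$
\frac{\partial Q_n}{\partial\beta_1}=-\frac12Q_n . \tag{14}
$$

If $Q_n(\gamma)=0$, then for some real $t$ we have $y_i=\mu_i(\gamma)+t\sigma_i(\gamma)$ for all $i$. Given the covariates, such response vectors lie in the image of a smooth map from $\mathbb R^{s+1}$ to $\mathbb R^n$. This image is a null set when $n>s+1$. So, almost surely, $Q_n>0$ everywhere.

Within distance $1$ of $\gamma_0$ we have $|\beta_1|\ge\log4-1>0$. For large $n$, the SCAD penalty is locally constant in $\beta_1$ there. By (14), the penalized criterion is strictly decreasing in $\beta_1$, whatever $N_n$ is. It therefore has no local minimizer in that ball.

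For the adaptive Lasso, let $\lambda_*$ be the slope of the penalty on $\beta_1$, so that $\lambda_*/\nu_n\to1/\log4$ in probability. At a consistent local minimizer, (14) would force

$$
Q_n(\widehat\gamma_n)=2|N_n|\lambda_*
$$

with probability tending to one. The right-hand side tends in probability to $0$ if $|N_n|=1$, and to $\infty$ if $|N_n|=n$. On the other hand, with probability tending to one,

$$
|e_i(\widehat\gamma_n)-\varepsilon_i|\le C(1+|\varepsilon_i|)\sqrt s\,\|\widehat\gamma_n-\gamma_0\|\quad\text{for all }i .
$$

Thus $Q_n(\widehat\gamma_n)=U_n|\varepsilon_i-\varepsilon_j|+o_p(1)$, which tends in probability to $\Delta\in(0,\infty)$. This is a contradiction.

Finally, the rank form in equation (4) of [3] equals $\frac{n-1}{4(n+1)}Q_n$ when $w\equiv1$, so the same arguments apply to it. ∎
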